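\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hq}{\widehat q}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hH}{\widehat H}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{Universal Consistency of a Multivariate Quantile Density Estimator,
with Applications to Entropy and to a Test of Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The derivative of the optimal transport map is the multivariate
counterpart of the quantile density. We prove that, for arbitrary densities on
$\R^d$, the empirical transport map is asymptotically affine, with the correct
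derivative, around most points and simultaneously at all scales
$n^{-1/d}\ll h\ll 1$. No condition of smoothness, boundedness, support or moments
is imposed. The kernel quantile density estimator with bandwidth $h\to0$ is then
consistent for every density when $nh^d\to\infty$, and for none otherwise. As
applications, we extend the quantile-based estimator of entropy to every dimension,
prove its strong consistency under a logarithmic moment alone, and obtain a test
of multivariate normality which is consistent against all alternatives.
\end{abstract}

\section{Introduction and estimation}\label{intro}

Consider a random vector $X$ in $\R^d$, $d\geq1$, whose law $\mu$ has a Lebesgue
density $f$, and write
\[
H(X):=-\int_{\R^d}f(x)\log f(x)\,dx
\]
for its differential entropy [Shannon (1948)]. On the real line, $H(X)$ is the
integral of the logarithm of the quantile density function [qdf] of Parzen (1979).
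Vasicek (1976) turned this identity into an estimator, and a test of normality, by
replacing the qdf with spacings. Bouzebda, Elhattab, Keziou and Lounis (2011) used
instead the derivative of a kernel-smoothed empirical quantile function [Falk
(1986), Cheng and Parzen (1997)]. They assume a twice differentiable qdf with
regular tails and keep a fixed trimming level, so their error bound contains a term
which does not vanish with $n$. They end by noting that the method is tied to
dimension one, and suggest copulas as a way to a multivariate version. The copula
decomposition, however, leaves a $d$-dimensional entropy to be estimated by other
means. Our aim is to carry the quantile method itself to $\R^d$, for all densities.

The quantile function that we use comes from optimal transport [Brenier (1991),
Chernozhukov et al.\ (2017), Hallin et al.\ (2021)]. Consistency of its empirical
version is well understood [Ghosal and Sen (2022), Segers (2022)], and rates are
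known when the map is smooth [H\"utter and Rigollet (2021), Manole et al.\ (2024)].
Entropy depends on the \emph{derivative} of the map, and this raises a different
problem. The empirical map solves a global optimization problem and has no
tractable distribution. The population map can be discontinuous even when $f$ is
constant on its support [Caffarelli (1992)]. Finally, differentiation at scale $h$
multiplies a bound on the error of the map by $1/h$, and this error is of larger
order than the distance $n^{-1/d}$ between observations already for the uniform law
in the plane [Ajtai, Koml\'os and Tusn\'ady (1984)]. We show that the error is
locally almost a constant vector, so that it disappears on differentiation.

We now fix the notation. The symbol $|\cdot|$ stands for the Euclidean norm, the
operator norm or Lebesgue measure, and $B(u,h)$ is an open ball. Let $\rho$ be a
reference law with density $g$, and let $\Omega$ be the interior of the convex hull
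of its support. For any law $\mu$, with or without a density, there is a convex
function $\varphi$, called a potential, whose gradient $Q:=\nabla\varphi$ pushes
$\rho$ forward to $\mu$. The \emph{quantile function} $Q$ is unique $\rho$-a.e.\
[McCann (1995)]. On $\Omega$, the distributional Hessian of $\varphi$ is a measure
with positive semidefinite values. We write its Lebesgue decomposition as
\[
\nu:=D^2\varphi=q(u)\,du+\nu^s,
\]
and call the matrix field $q$ the \emph{qdf}. By Alexandrov's theorem [Villani
(2009), Theorem 14.25], for almost every $u\in\Omega$,
\begin{equation}\label{alex}
\sup_{y\in\partial\varphi(v)}|y-Q(u)-q(u)(v-u)|=o(|v-u|)\quad\mbox{as }v\to u.
\end{equation}
In particular $q$ does not depend, $\rho$-a.e., on the choice of potential. When
$\mu$ has a density $f$, Theorem 4.4 of McCann (1997) gives
\begin{equation}\label{jac}
g(u)=f(Q(u))\det q(u)\quad\mbox{for $\rho$-a.e. }u.
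\end{equation}

For estimation we take $\rho$ uniform on $\Omega=(0,1)^d$. Then (\ref{jac}) yields
\begin{equation}\label{ent}
H(X)=\int_\Omega\log\det q(u)\,du
\end{equation}
whenever either side is defined. Let $X_1,X_2,\ldots$ be independent copies of $X$,
and let $\mu_n$ be the empirical measure of the first $n$ of them. Its quantile
function is
\[
Q_n=\nabla\varphi_n,\qquad
\varphi_n(u)=\max_{i\leq n}\{\langle u,X_i\rangle-w_i\},\quad u\in\R^d,
\]
where the weights $w_i$ are such that each cell $\{Q_n=X_i\}$ meets $\Omega$ in
volume $1/n$. Given a kernel $K$ and $K_h:=h^{-d}K(\cdot/h)$, we set
\begin{equation}\label{est}
\hQ_{n,h}:=K_h*Q_n,\qquad \hq_{n,h}:=\nabla\hQ_{n,h}=K_h*D^2\varphi_n .
\end{equation}
If $F_{ij}$ is the common face of the cells of $X_i$ and $X_j$, then
\[
\hq_{n,h}(u)=\sum_{i<j}\frac{(X_i-X_j)(X_i-X_j)^\top}{|X_i-X_j|}
\int_{F_{ij}}K_h(u-v)\,d\mathcal H^{d-1}(v).
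\]
For $d=1$ this is the usual weighted sum of spacings
$\sum_iK_h(u-i/n)(X_{i+1;n}-X_{i;n})$.

Section \ref{main} contains the results on transport maps and on $\hq_{n,h}$.
Entropy is treated in Section \ref{entropy}. Section \ref{comp} compares the
results with earlier work, Section \ref{test} presents the test, and Section
\ref{concl} lists what remains open. All proofs are collected in Section
\ref{proofs}.

\section{Main results}\label{main}

Throughout, $0<a_n\leq b_n\to0$. Our first theorem is deterministic. In it, $\rho$
is arbitrary, and $\rho_n$, $\mu_n$ are any laws satisfying the following
conditions.
\begin{enumerate}
\item[(M.1)] The laws $\rho$ and $\mu$ have densities $g$ and $f$.
\item[(M.2)] There are couplings $(U_n,U_n')$ of $(\rho_n,\rho)$ and $(Y_n,Y_n')$
of $(\mu_n,\mu)$ such that $|U_n-U_n'|/a_n\to0$ and $|Y_n-Y_n'|/a_n\to0$ in
probability.
\item[(M.3)] The function $\varphi_n:\R^d\to\R\cup\{+\infty\}$ is convex and lower
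semicontinuous, and some coupling $\pi_n$ of $(\rho_n,\mu_n)$ is concentrated on
the graph of $\partial\varphi_n$.
\end{enumerate}
When second moments are finite, the couplings in (M.3) are the optimal ones for the
quadratic cost. For the kernel and the bandwidths we use two further conditions.
\begin{enumerate}
\item[(K.1)] $K$ is a $C^1$ probability density vanishing outside the unit ball.
\item[(K.2)] $na_n^d\to\infty$.
\end{enumerate}
The distance from $\partial\varphi_n$ to an affine map with derivative $q(u)$ is
measured by
\[
\Delta_n(u,h):=\frac1h\sup\big\{|y-y'-q(u)(v-v')|:\ v,v'\in B(u,h),\
y\in\partial\varphi_n(v),\ y'\in\partial\varphi_n(v')\big\}.
\]

\begin{theorem}\label{T1}
Under {\rm (M.1-2-3)}, for every $\eta>0$,
\[
\rho\Big\{u:\ \sup_{a_n\leq h\leq b_n}\Delta_n(u,h)>\eta\Big\}\longrightarrow0 .
\]
\end{theorem}

Thus moving the mass of the two marginals by $o(a_n)$ leaves the increments of the
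transport map unchanged, to first order and around most points, at every small
scale above $a_n$.

\begin{remark}\rm
Under (K.2), empirical measures satisfy (M.2) almost surely (Lemma \ref{Lsample}).
Take, for instance, samples $V_1,\ldots,V_n$ and $X_1,\ldots,X_n$ from any two
densities $g$ and $f$, and let the permutation $\sigma$ minimize
$\sum_i|V_i-X_{\sigma(i)}|^2$. Almost surely, for $u$ outside a set of vanishing
$\rho$-measure,
\[
X_{\sigma(i)}-X_{\sigma(j)}=q(u)(V_i-V_j)+o(h),
\]
uniformly in $V_i,V_j\in B(u,h)$ and $h\in[a_n,b_n]$. The theorem also covers
deterministic discretizations of $\rho$ with mesh $o(a_n)$, such as the grids used
to define multivariate ranks.
\end{remark}

We return to the uniform reference law and to the estimator (\ref{est}). Let
$\widehat\mu_{n,h}$ be the image of $\rho$ under $\hQ_{n,h}$.

\begin{theorem}\label{T2}
Let $f$ be any density on $\R^d$, and assume {\rm (K.1)}.
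\begin{enumerate}
\item[\rm(i)] Under {\rm (K.2)}, almost surely,
\[
\int_\Omega\min\Big\{1,\sup_{a_n\leq h\leq b_n}|\hq_{n,h}(u)-q(u)|\Big\}du\to0
\quad\mbox{and}\quad
\sup_{a_n\leq h\leq b_n}\|\widehat\mu_{n,h}-\mu\|_{\rm TV}\to0 .
\]
\item[\rm(ii)] Conversely, if $h_n\to0$ is a nonrandom sequence and
$\int_\Omega\min\{1,|\hq_{n,h_n}-q|\}\to0$ in probability, then $nh_n^d\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
The supremum in the first assertion is inside the integral, so the bandwidth may
depend on both the data and the point $u$. Convergence in measure cannot be
strengthened to $L^1_{\rm loc}$ in general. Indeed $\hq_{n,h_n}du\to\nu$ vaguely,
so convergence to $q$ in $L^1_{\rm loc}(\Omega)$ forces $\nu^s=0$. When $\nu^s=0$
it does hold, by Scheff\'e's lemma applied to the traces.
\end{remark}

Theorem \ref{T1} also applies when no discretization is involved.

\begin{corollary}\label{C1}
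Let $g_n\to g$ and $f_n\to f$ in $L^1(\R^d)$ be arbitrary probability densities.
Let $q_n$ be the Alexandrov Hessian of a potential for the transport of $g_n$ to
$f_n$. Then $q_n\to q$ in $\rho$-measure.
\end{corollary}

\section{The smoothed quantile estimator of entropy}\label{entropy}

Put $\Omega_\varepsilon:=[\varepsilon,1-\varepsilon]^d$. In view of (\ref{ent}), we
define, for $h<1/8$ and with $\log0=-\infty$,
\begin{equation}\label{Hhat}
\hH_{n,h}(X):=\frac1{|\Omega_{4h}|}\int_{\Omega_{4h}}\log\det\hq_{n,h}(u)\,du .
\end{equation}
The trimming shrinks with the bandwidth and is not a separate parameter.

\begin{theorem}\label{T3}
Let $X$ have a density and satisfy $\EE\log(1+|X|)<\infty$. Assume
{\rm (K.1-2)}. Then $H(X)\in[-\infty,\infty)$ and, almost surely,
\[
\hH_{n,h}(X)\longrightarrow H(X)\quad\mbox{uniformly in }h\in[a_n,b_n].
\]
\end{theorem}

\begin{remark}\rm
This does not follow from Theorem \ref{T2} alone, because $\hq_{n,h}$ could be
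nearly singular on a small set. We show that small eigenvalues force many disjoint
groups of $d+1$ observations to lie close to hyperplanes, and that such an event is
exponentially unlikely.
\end{remark}

\section{A comparison with known results}\label{comp}

Two earlier works are closest to Theorem \ref{T1}. De Philippis and Figalli (2013)
proved strong local Sobolev convergence of transport maps when the densities
converge in $L^1$, are uniformly bounded above and away from zero on bounded
domains, and the target domain is convex. Their proof uses the regularity theory of
the Monge--Amp\`ere equation and does not apply to discrete measures. Corollary
\ref{C1} keeps only the $L^1$ convergence. Its conclusion is convergence in
measure, since the maps need no longer belong to a Sobolev space.

Goldman, Huesmann and Otto (2018, 2021) developed a large-scale regularity theory
which does allow discrete measures and reaches the microscopic scale. It requires
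the measures to be quantitatively close to a constant density over the whole range
of scales, as they are in the Poisson matching problem. In that setting it gives
rates, which we do not. For a general density, we know of no earlier consistency
result for the derivative of the empirical transport map.

Bounds on the map itself cannot replace Theorem \ref{T1}. In general the map is
only H\"older continuous in the target [Delalande and M\'erigot (2023)]. For a
uniform source and $d\geq2$, a recent preprint finds that the best exponent with
respect to the Wasserstein distance $W_2$ is $1/3$ [OpenAI (2026)].

Theorem \ref{T2} is the quantile analogue of the theorem of Devroye (1983) on
kernel density estimators, and has the same bandwidth condition. Entropy estimators
of other kinds are known to be consistent without smoothness [Gy\"orfi and van der
Meulen (1987)]. For the nearest neighbour estimator and finite entropy, Devroye and
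Gy\"orfi (2022) proved convergence in mean under the logarithmic moment condition,
and almost sure convergence for compact support. Theorem \ref{T3} gives almost sure
convergence of the quantile estimator under the moment condition alone. For $d=1$
it removes the smoothness and monotonicity conditions, and the fixed trimming, of
Bouzebda et al.\ (2011).

Three devices in the proof of Theorem \ref{T1} are borrowed. The selection of a
good scale from a monotone quantity is the principle of quantitative
differentiation [Cheeger (2012)]. The passage from weak to strong convergence
through strict convexity is classical [Visintin (1984); see \v{S}ver\'ak (1993) for
related compactness results for gradients]. The approximation argument behind
(\ref{ratio}) is that of Lemma 4.1 in De Philippis and Figalli (2013).

\section{Test for normality}\label{test}

Let $\overline X_n$ and $\Sigma_n$ be the mean and covariance matrix of $\mu_n$,
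with $n>d$, and let $\widetilde X_i:=\Sigma_n^{-1/2}(X_i-\overline X_n)$. The
standard normal law maximizes entropy among laws with identity covariance.
Following Vasicek (1976), we therefore put
\[
T_n:=\frac d2\log(2\pi e)-\hH_{n,h_n}(\widetilde X),
\]
where (\ref{Hhat}) is computed from the empirical measure of the $\widetilde X_i$.
We set $T_n:=+\infty$ if $\Sigma_n$ is singular. The null hypothesis is that $\mu$
is a nondegenerate normal law, and large values of $T_n$ are significant.

\begin{theorem}\label{T4}
Assume {\rm (K.1)}, and let $h_n\to0$ be nonrandom with $nh_n^d\to\infty$. Under
the null hypothesis, the law of $T_n$ does not depend on the mean or the
covariance, and $T_n\to0$ in probability. Under every other law on $\R^d$,
$\liminf_nT_n>0$ almost surely. Hence, for $\alpha\in(0,1)$, the test which rejects
when $T_n$ exceeds its null $(1-\alpha)$-quantile has level $\alpha$ and is
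consistent against all alternatives.
\end{theorem}

The alternatives need not have a density or any moment. Critical values can be
simulated from standard normal samples. Other tests of multivariate normality are
reviewed by Ebner and Henze (2020).

\section{Concluding remarks and future works}\label{concl}

Differentiating a smoothed empirical quantile function is a consistent procedure in
every dimension, for every density, and under the weakest possible condition on a
vanishing bandwidth. Our arguments rest on compactness and give no rates. We have
not proved asymptotic normality of $\hH_{n,h}$ for $d\geq2$, nor studied its
finite-sample behaviour. It is natural to ask whether a bias-corrected version is
efficient for smooth densities, as are the weighted nearest neighbour estimators of
Berrett, Samworth and Yuan (2019).

\section{Proofs}\label{proofs}

We write $\nu_n:=D^2\varphi_n$. Constants $C$ do not depend on $n$ or $h$ and may
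change from line to line. The total variation of a positive semidefinite matrix
measure is at most its trace. We use the Poincar\'e inequality and the compactness
theorem for functions of bounded variation [Evans and Gariepy (1992), Chapter 5].

We also use the following fact. Let positive semidefinite matrix measures $m_n$
converge vaguely to $\nu$ on a neighbourhood of a compact set $E$, and let $W$ be a
continuous positive semidefinite field on $E$. Then
\begin{equation}\label{port}
\limsup_n\int_E\tr(W\,dm_n)\leq\int_E\tr(W\,d\nu).
\end{equation}
To see this, extend $W$ to a continuous positive semidefinite field and apply the
portmanteau theorem to the nonnegative measures $\tr(W\,dm_n)$.

The first two lemmas are standard; compare Segers (2022) for the first.

\begin{lemma}\label{Lstab}
Let $\rho$ have a density and let $\mu$ be any law. Assume that $\rho_n\to\rho$ and
$\mu_n\to\mu$ weakly, and that {\rm (M.3)} holds. Every subsequence has a further
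subsequence along which $\pi_n$ converges to the law of $(U,Q(U))$, $U\sim\rho$,
and, after adding constants, $\varphi_n$ converges locally uniformly on $\Omega$ to
a potential $\varphi$ of $Q$. In particular $\nu_n\to\nu$ vaguely on $\Omega$.
\end{lemma}

\noindent{\bf Proof.} By tightness we may assume that $\pi_n\to\pi$, a coupling of
$\rho$ and $\mu$. Let $E\subset\Omega$ be compact. Choose finitely many points
$(v_j,y_j)$ in the support of $\pi$ such that $E$ lies in the interior of the
convex hull of the $v_j$. They are limits of points $(v_j^n,y_j^n)$ of the graph of
$\partial\varphi_n$. For some $c>0$ and all large $n$, the convex hull of the
$v_j^n$ contains $E+B(0,c)$, and $\varphi_n$ is finite there. If $v\in E$ and
$y\in\partial\varphi_n(v)$, monotonicity gives
\[
\langle y,v_j^n-v\rangle\leq\langle y_j^n,v_j^n-v\rangle\leq C\quad\mbox{for all }j,
\]
whence $c|y|\leq C$. By the Arzel\`a--Ascoli theorem, a subsequence of the
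normalized $\varphi_n$ converges locally uniformly on $\Omega$ to a convex function
$\varphi$. Passing to the limit in the subgradient inequality shows that $\pi$ is
concentrated on the graph of $\partial\varphi$. So $\nabla\varphi$ pushes $\rho$ to
$\mu$, and equals $Q$ by uniqueness.\fin

\begin{lemma}\label{Lflat}
Let $\psi_j$ be finite convex functions on an open convex set $O$. Suppose that
$D^2\psi_j\to A\,dz$ in distributions for a constant matrix $A$, and that
$A_j\to A$. Then, for every compact $E\subset O$,
\[
\sup\{|y-y'-A_j(z-z')|:\ z,z'\in E,\ y\in\partial\psi_j(z),\
y'\in\partial\psi_j(z')\}\to0 .
\]
\end{lemma}

\noindent{\bf Proof.} Take an open convex set $O'\supset E$ with compact closure in
$O$. The nonnegative measures $\tr D^2\psi_j$ have bounded mass on $O'$. Add an
affine function to $\psi_j$ so that $\xi_j(z):=\psi_j(z)-\langle Az,z\rangle/2$ and
its gradient have mean zero on $O'$. Then $\nabla\xi_j$ is bounded in $BV(O')$, and
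each of its $L^1$ limit points has zero derivative and zero mean. Hence
$\nabla\xi_j\to0$ and $\xi_j\to0$ in $L^1(O')$. For convex functions, $L^1$
convergence implies locally uniform convergence. As the limit is $C^1$, the
subgradients converge uniformly on compact sets [Rockafellar (1970), Theorems 10.8
and 24.5].\fin

\noindent{\bf Proof of Theorem \ref{T1}.} We first find a scale below $a_n$ at
which $\partial\varphi_n$ is close to \emph{some} affine map on most cubes.
Conservation of mass bounds the determinants of these maps from below, and weak
convergence bounds their traces from above. The two bounds identify the linear
parts, and a maximal inequality then gives all larger scales.

\medskip\noindent{\it Step 1: Reductions.} It suffices to show that every
subsequence has a further subsequence along which the assertion holds. We may
therefore assume the conclusions of Lemma \ref{Lstab}. By the gluing lemma, we can
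realize $U_n,U_n',Y_n,Y_n'$ on one probability space with $(U_n,Y_n)\sim\pi_n$. By
(M.2) there are $r_n>0$ such that
\[
r_n/a_n\to0,\qquad \PP\big(|U_n-U_n'|+|Y_n-Y_n'|>r_n\big)\to0 .
\]
Hence $(U_n',Y_n')$ converges in law to $(U,Q(U))$. Its marginals do not depend on
$n$. By Lusin's theorem, $f\circ Q$ and $f$ agree with continuous functions outside
sets of arbitrarily small $\rho$- and $\mu$-measure. It follows that
$(f(Q(U_n')),f(Y_n'))$ converges in law to $(f(Q(U)),f(Q(U)))$, and so
\begin{equation}\label{ratio}
f(Y_n')/f(Q(U_n'))\to1\quad\mbox{in probability.}
\end{equation}

Again by Lusin's theorem, up to a set of arbitrarily small $\rho$-measure, $\Omega$
is a finite union of compact sets $E$ with the following properties:
\begin{itemize}
\item $E$ lies in the interior of a half-open dyadic cube $S$ with
$\overline S\subset\Omega$;
\item the restrictions of $g$, $f\circ Q$ and $q$ to $E$ are continuous;
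\item $g>0$ and (\ref{jac}) hold everywhere on $E$, and $\nu^s(E)=0$.
\end{itemize}
Fix such a set $E$. It is enough to prove that $\sup_h\Delta_n(\cdot,h)\to0$ in
Lebesgue measure on $E$. Note that $q$ is positive definite on $E$, and that
$\tr\nu_n(S)\leq C$ for large $n$. We write $E^\tau$ for the closed
$\tau$-neighbourhood of $E$.

\medskip\noindent{\it Step 2: Choice of a scale.} Let $\mathcal D_k$ be the
partition of $S$ into half-open dyadic cubes of side $2^{-k}$. Put
\[
A_R:=\frac{\nu_n(R)}{|R|},\qquad G(A):=\log\det(I+A),\qquad
\Phi_n(k):=\sum_{R\in\mathcal D_k}|R|\,G(A_R).
\]
On positive semidefinite matrices, $G$ is strictly concave and
$0\leq G(A)\leq\tr A$. So $\Phi_n$ is nonincreasing in $k$, with values in $[0,C]$.
Let $\kappa_n:=(a_n/r_n)^{1/3}$. The integers $k$ with
$\kappa_nr_n\leq2^{-k}\leq a_n/\kappa_n$ form an interval whose length tends to
infinity. It contains $L_n$ consecutive blocks of length $L_n$, for some
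$L_n\to\infty$. One of these blocks satisfies
$\Phi_n(k_n)-\Phi_n(k_n+L_n)\leq C/L_n$. With $s_n:=2^{-k_n}$, we have
\[
r_n/s_n\to0,\qquad s_n/a_n\to0 .
\]
For $u\in R\in\mathcal D_{k_n}$, set $A_n(u):=A_R$ and
\[
\gamma_n(u):=G(A_R)-2^{-dL_n}\sum_{R'\in\mathcal D_{k_n+L_n},\,R'\subset R}
G(A_{R'})\geq0 .
\]
Then $\int_S\tr A_n\leq C$ and $\int_S\gamma_n\to0$.

Fix $\eta\in(0,1/2)$. Let $(1-\eta)R$ be the closed cube concentric with $R$ and of
side $(1-\eta)s_n$. For $u\in R$, put
\[
\omega_n(u):=\frac1{s_n}\sup\{|y-y'-A_R(v-v')|:\ v,v'\in(1-\eta)R,\
y\in\partial\varphi_n(v),\ y'\in\partial\varphi_n(v')\}.
\]
We claim that
\begin{equation}\label{flat}
\omega_n\to0\quad\mbox{in measure on }S.
\end{equation}
Otherwise Markov's inequality provides, along a subsequence, cubes
$R_n\in\mathcal D_{k_n}$ on which $\omega_n\geq c>0$, $\gamma_n\to0$ and
$A_{R_n}\to A$. Fix $l$, and consider the $2^{dl}$ dyadic subcubes $R'$ of $R_n$ of
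side $2^{-l}s_n$. The matrices $A_{R'}$ are positive semidefinite with mean
$A_{R_n}$, and hence bounded. Once $L_n\geq l$, the mean of the $G(A_{R'})$ is at
least $G(A_{R_n})-\gamma_n$. By strict concavity, all these matrices converge to
$A$. Let $v_n$ be the lower corner of $R_n$. Since $l$ is arbitrary, the Hessians
of $z\mapsto s_n^{-2}\varphi_n(v_n+s_nz)$ converge to $A\,dz$ in distributions on
$(0,1)^d$. Lemma \ref{Lflat} now contradicts $\omega_n\geq c$.

\medskip\noindent{\it Step 3: A lower bound on the determinant.} We show that, for
every $t\in(0,1)$,
\begin{equation}\label{det}
\big|\{u\in E:\ \det A_n(u)\leq t\det q(u)\}\big|\to0 .
\end{equation}
Fix $M$ and $\eta$. Let $\mathcal B_n$ be the family of cubes
$R\in\mathcal D_{k_n}$ on which $\tr A_n\leq M$ and $\omega_n\leq\eta$, and which
contain a point $u_R\in E$ with $\det A_R\leq t\det q(u_R)$. Let $N_n$ be the part
of $E$ covered by these cubes. Let $\Gamma_n$ be the event
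\[
|U_n-U_n'|+|Y_n-Y_n'|\leq r_n,\qquad f(Y_n')\leq(1+\eta)f(Q(U_n')).
\]
By Step 1, $\PP(\Gamma_n)\to1$.

Let $n$ be large and $R\in\mathcal B_n$. On the event
$\Gamma_n\cap\{U_n'\in E\cap(1-2\eta)R\}$ we have $U_n\in(1-\eta)R$ and
$Y_n\in\partial\varphi_n(U_n)$. Since $\omega_n\leq\eta$ on $R$, it follows that
\[
Y_n'\in P_R:=c_R+A_RR+B(0,2\eta s_n)
\]
for a nonrandom vector $c_R$. On the same event,
$f(Y_n')\leq(1+\eta)^2f(Q(u_R))$, because $f\circ Q$ is positive and uniformly
continuous on $E$. Steiner's formula gives $|P_R|\leq(\det A_R+C_M\eta)|R|$, where
$C_M$ does not depend on $\eta$. As $Y_n'$ has density $f$, the event has
probability at most
\[
(1+\eta)^2f(Q(u_R))\,|P_R|\leq\big(t\,g(u_R)+C_M\eta\big)|R|,
\]
where we used (\ref{jac}). The sets $E\cap R\setminus(1-2\eta)R$ have total
$\rho$-measure at most $C\eta$. Summing over $R$, we get
\[
\rho(N_n)\leq t\sum_{R\in\mathcal B_n}g(u_R)|R|+C_M\eta+o(1).
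\]
The sum is at most $\rho(N_n)+o(1)$, because $g$ is uniformly continuous on $E$ and
$|E^\tau\setminus E|\to0$ as $\tau\to0$. Hence
$(1-t)\limsup_n\rho(N_n)\leq C_M\eta$. The set in (\ref{det}) is contained in
$N_n\cup\{\tr A_n>M\}\cup\{\omega_n>\eta\}$, and $g$ is bounded below on $E$. By
(\ref{flat}), the upper limit of its measure is at most $C_M\eta/(1-t)+C/M$.
Letting $\eta\to0$ and then $M\to\infty$ proves (\ref{det}).

\medskip\noindent{\it Step 4: Identification of $A_n$.} On $E$, put
$J_n:=q^{-1/2}A_nq^{-1/2}$. Since $s_n\to0$, the measures $A_n\,du$ converge
vaguely to $\nu$ in the interior of $S$. By (\ref{port}) with $W=q^{-1}$, and since
$\nu^s(E)=0$,
\[
\limsup_n\int_E(\tr J_n-d)\leq0 .
\]
On the other hand $\tr J_n\geq d(\det J_n)^{1/d}$. By (\ref{det}), the bounded
functions $(d-\tr J_n)_+$ tend to zero in measure on $E$, and thus in $L^1(E)$.
Consequently
\[
\int_E|\tr J_n-d|=\int_E(\tr J_n-d)+2\int_E(d-\tr J_n)_+\to0 .
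\]
The identity is the only positive semidefinite matrix with trace $d$ and
determinant at least one. Therefore $J_n\to I$ in measure on $E$. The convergence
also holds in $L^1(E)$, because $|J_n|\leq\tr J_n$. We have proved that
\begin{equation}\label{strong}
\int_E|A_n-q|\to0 .
\end{equation}

\medskip\noindent{\it Step 5: All larger scales.} For small $\tau>0$, (\ref{port})
and (\ref{strong}) give
\[
\limsup_n\int_{E^\tau\setminus E}\tr A_n\leq\tr\nu(E^\tau)-\tr\nu(E),
\]
and the right side tends to zero with $\tau$. Hence the functions
$|A_n-q|\mathbf 1_{E^{3b_n}}$ tend to zero in $L^1(\R^d)$. By the weak type
$(1,1)$ inequality, their Hardy--Littlewood maximal functions tend to zero in
measure. After passing to a subsequence, they tend to zero almost everywhere.

Let $u\in E$ be a Lebesgue point of $q$ at which this happens, and let
$h_n\in[a_n,b_n]$ be arbitrary. Then
\[
h_n^{-d}\int_{B(u,3h_n)}|A_n(v)-q(u)|\,dv\to0 .
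\]
The measures $\nu_n$ and $A_n\,dv$ give the same mass to each cube of
$\mathcal D_{k_n}$. So, for a smooth function $\chi$ supported in $B(0,2)$,
\[
\Big|h_n^{-d}\int\chi\Big(\frac{v-u}{h_n}\Big)\big(\nu_n(dv)-A_n(v)dv\big)\Big|
\leq C\,\frac{s_n}{h_n}\,h_n^{-d}\int_{B(u,3h_n)}\tr A_n\to0 .
\]
Thus the Hessians of $z\mapsto h_n^{-2}\varphi_n(u+h_nz)$ converge to $q(u)\,dz$ on
$B(0,2)$, and Lemma \ref{Lflat} gives $\Delta_n(u,h_n)\to0$. Since $h_n$ was
arbitrary, $\sup_{a_n\leq h\leq b_n}\Delta_n(u,h)\to0$ for almost every $u\in E$.\fin

\noindent{\bf Proof of Corollary \ref{C1}.} By maximal coupling, (M.2) holds for
every positive sequence $a_n$. Let $O_n$ be the interior of the domain of
$\varphi_n$. By Lemma \ref{Lstab}, $\rho(O_n)\to1$. Let $\Delta_n'$ be defined as
$\Delta_n$, with $q_n(u)$ in place of $q(u)$. By (\ref{alex}) for $\varphi_n$, we
can choose $a_n=b_n\leq1/n$ so small that $B(u,a_n)\subset O_n$ and
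$\Delta_n'(u,a_n)\leq1/n$ for all $u\in O_n$ outside a set of $\rho$-measure $1/n$.
At these points $|q_n(u)-q(u)|\leq\Delta_n(u,a_n)+1/n$, and Theorem \ref{T1}
applies.\fin

From now on, $\rho_n=\rho$ is uniform on $\Omega=(0,1)^d$. By (K.1), there are
$c_0>0$ and a ball $B(z_0,2c_0)\subset B(0,1)$ on which $K\geq c_0$. Therefore, in
the order of symmetric matrices,
\begin{equation}\label{sand}
c_0h^{-d}\nu_n\big(B(u-hz_0,2c_0h)\big)\leq\hq_{n,h}(u)\leq
Ch^{-d}\nu_n\big(B(u,h)\big).
\end{equation}

\begin{lemma}\label{Lsample}
Under {\rm (K.2)}, the empirical measures of a sample from a density almost surely
admit the couplings required in {\rm (M.2)}.
\end{lemma}

\noindent{\bf Proof.} Choose $r_n$ with $r_n/a_n\to0$ and $nr_n^d\to\infty$. Given
the sample, let $Y_n\sim\mu_n$, and let $\zeta$ be independent and uniform on the
unit ball. The density of $Y_n+r_n\zeta$ is a kernel density estimator with
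bandwidth $r_n$. By Devroye (1983), it converges to $f$ in $L^1$ almost surely, for
every $f$, whenever $r_n\to0$ and $nr_n^d\to\infty$. Maximal coupling then provides
$Y_n'\sim\mu$ which equals $Y_n+r_n\zeta$ with probability tending to one.\fin

\begin{lemma}\label{Ltv}
Let $\mu$ have a density. Let $\Psi_n$ be gradients of $C^2$ convex functions, with
$\Psi_n\to Q$ and $\nabla\Psi_n\to q$ in measure on $\Omega$. For every Borel set
$E\subset\Omega$, the image of $\mathbf 1_Edu$ under $\Psi_n$ converges in total
variation to its image under $Q$.
\end{lemma}

\noindent{\bf Proof.} Assume $|E|>0$, and let $p\leq f$ be the density of the image
under $Q$. By (\ref{jac}) for the uniform law on $E$, we have $p(Q)\det q=1$ a.e.\
on $E$. Let $E_n$ be the part of $E$ where $\nabla\Psi_n$ is positive definite, so
that $|E\setminus E_n|\to0$. By convexity, $\Psi_n$ is injective on $E_n$. The
image of $\mathbf 1_{E_n}du$ therefore has a density $p_n$ with
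$p_n(\Psi_n)\det\nabla\Psi_n=1$ on $E_n$. For a continuous integrable
$\tilde p\geq0$, bounded convergence gives
\[
\int(p_n-\tilde p)_+=\int_{E_n}\big(1-\tilde p(\Psi_n)\det\nabla\Psi_n\big)_+
\to\int_E\big(1-\tilde p(Q)\det q\big)_+=\int(p-\tilde p)_+ .
\]
Letting $\tilde p\to p$ in $L^1$ shows that $\int(p_n-p)_+\to0$. As
$\int p_n\to\int p$, the lemma follows.\fin

\noindent{\bf Proof of Theorem \ref{T2}.} (i) For any $y\in\partial\varphi_n(u)$,
\[
\hq_{n,h}(u)-q(u)=\int\big(Q_n(v)-y-q(u)(v-u)\big)\nabla K_h(u-v)^\top dv .
\]
Hence $|\hq_{n,h}(u)-q(u)|\leq\|\nabla K\|_{L^1}\Delta_n(u,h)$, and the first
assertion follows from Theorem \ref{T1} and Lemma \ref{Lsample}. On the almost sure
event that $\mu_n\to\mu$ weakly, Lemma \ref{Lstab} and the convergence of
subgradients show that $\hQ_{n,h_n}\to Q$ in measure for every sequence $h_n\to0$.
The second assertion follows from Lemma \ref{Ltv}, applied along an arbitrary
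sequence $h_n\in[a_n,b_n]$.

(ii) Write $h=h_n$, and suppose that $nh^d$ is bounded along a subsequence. Passing
to a further subsequence, we may assume that $\hq_{n,h}\to q$ in measure almost
surely. Choose $M$ such that $E:=\{u\in\Omega:\tr q(u)<M\}$ has positive measure,
and put
\[
N_n:=\{w\in\R^d:\ w\notin E\ \mbox{ or }\ \tr\hq_{n,h}(w)>M\}.
\]
We have $|N_n\cap E|\to0$. By Fubini's theorem and Lebesgue's density theorem,
\[
\int_Eh^{-d}|N_n\cap B(u,2h)|\,du\to0 .
\]
So $|N_n\cap B(u,2h)|<|B(0,c_0h)|$ for all $u\in E$ outside a set of vanishing
measure. For such $u$ and every $v\in B(u,h)$, the ball $B(v+hz_0,c_0h)$ contains a
point $w\notin N_n$. By (\ref{sand}) at $w$, we get
$\tr\nu_n(B(v,c_0h))\leq Mh^d/c_0$. A covering argument then gives
$\tr\nu_n(B(u,h))\leq Ch^d$. Let $m$ be the mean of $Q_n$ on $B(u,h)$. By the
Poincar\'e inequality, the mean of $|Q_n-m|$ on this ball is at most $Ch$. Thus
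both $\hQ_{n,h}(u)$ and some observation lie within distance $Ch$ of $m$.

Consequently, for a nonrandom constant $C_1$, the image of $\mathbf 1_Edu$ under
$\hQ_{n,h}$ gives vanishing mass to
\[
V_n:=\{x:\ |x-X_i|\geq C_1h\ \mbox{ for all }i\leq n\}.
\]
With $p$ as in Lemma \ref{Ltv}, it follows that $\int_{V_n}p\to0$ almost surely,
and hence in mean. However, $nh^d$ is bounded, so Fatou's lemma and Lebesgue's
differentiation theorem give
\[
\liminf_n\EE\int_{V_n}p=\liminf_n\int p(x)\big(1-\mu(B(x,C_1h))\big)^ndx
\geq\int p\,e^{-Cf}>0 .
\]
This is a contradiction.\fin

The next two lemmas control the two tails of $\log\det\hq_{n,h}$. Let $\delta(u)$
be the distance from $u$ to $\partial\Omega$, and put
\[
F_{n,t}(u):=t^{-d}\tr\nu_n(B(u,t))\,\mathbf 1\{\delta(u)\geq4t\},
\qquad u\in\Omega,\ t>0 .
\]

\begin{lemma}\label{Lup}
If the functions $\log(1+|Q_n|)$ are uniformly integrable on $\Omega$, then so are
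the functions $\log(1+F_{n,t})$, $n\geq1$, $t>0$. By {\rm(\ref{sand})}, the same is
then true of the functions $\mathbf 1_{\Omega_{4h}}\log^+\det\hq_{n,h}$.
\end{lemma}

\noindent{\bf Proof.} Apply Vitali's covering lemma to the balls
$B(u,\delta(u)/40)$. This gives a cover of $\Omega$ by balls
$W_j:=B(u_j,\delta_j/8)$, where $\delta_j:=\delta(u_j)$, such that the balls
$W_j^*:=B(u_j,7\delta_j/8)$ have bounded overlap. Let $m_j$ be the supremum of
$|Q_n|$ on $B(u_j,3\delta_j/4)$. By monotonicity, $|Q_n(w)|\geq|Q_n(v)|/2$ whenever
the angle between $w-v$ and $Q_n(v)$ is at most $\pi/3$. Using such points $w$ with
$|w-v|<\delta_j/8$, we obtain
\begin{equation}\label{cone}
|W_j|\log(1+m_j)\leq C\int_{W_j^*}\log(1+|Q_n|).
\end{equation}
Integration by parts against a cutoff function gives
$\tr\nu_n(B(u_j,\delta_j/2))\leq C\delta_j^{d-1}m_j$. If $u\in W_j$ and
$\delta(u)\geq4t$, then $B(u,t)\subset B(u_j,\delta_j/2)$. Hence
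$\int_{W_j}F_{n,t}\leq C\delta_j^{d-1}m_j$. By Jensen's inequality and
(\ref{cone}),
\[
\int_{W_j}\log(1+F_{n,t})\leq
C\int_{W_j^*}\big\{1+\log(1/\delta)+\log(1+|Q_n|)\big\}.
\]
The sum over the balls with $\delta_j\leq\varepsilon$ is therefore small with
$\varepsilon$, uniformly in $n$ and $t$. The other balls are finite in number. On
each of them $m_j$ is bounded, by (\ref{cone}). So the $F_{n,t}$ are bounded in
$L^1$ there, and the $\log(1+F_{n,t})$ are uniformly integrable there.\fin

For a tuple $\tau=(i_0,\ldots,i_d)$ of distinct indices in $\{1,\ldots,n\}$, put
$\xi_l:=n^{1/d}(X_{i_l}-X_{i_0})$ and
\[
Z_n(\tau):=|\det(\xi_1,\ldots,\xi_d)|^{-1/2}
\prod_{l=1}^d\frac{(1+|\xi_l|)^{-d-1}}{\max\{1,f(X_{i_l})\}} .
\]
These quantities are almost surely finite.

\begin{lemma}\label{Lsimplex}
There is a constant $C_d$ with the following property. For each $\theta\in(0,1)$,
almost surely for all large $n$, every family $\tau_1,\ldots,\tau_k$ of pairwise
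disjoint tuples satisfies
\begin{equation}\label{simplex}
\sum_{j=1}^k\log Z_n(\tau_j)\leq k\log(1/\theta)+C_d\theta n .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} A change of variables gives $\EE Z_n(\tau)\leq c_dn^{-d}$,
where
\[
c_d:=\int_{(\R^d)^d}|\det(\xi_1,\ldots,\xi_d)|^{-1/2}
\prod_{l=1}^d(1+|\xi_l|)^{-d-1}\,d\xi .
\]
This integral is finite. Indeed, $|\det|$ is the product over $l$ of the distances
from $\xi_l$ to the span of $\xi_1,\ldots,\xi_{l-1}$. The $l$-th distance is at
least $|\langle\xi_l,e\rangle|$ for a unit vector $e$ orthogonal to that span, and
$\int_{\R^d}|\langle\xi,e\rangle|^{-1/2}(1+|\xi|)^{-d-1}d\xi<\infty$.

Disjoint tuples are independent, and there are at most $n^{(d+1)k}/k!$ unordered
families of $k$ such tuples. So the sum, over all $k$ and all families, of
$\prod_{j\leq k}\{\theta Z_n(\tau_j)\}$ has expectation at most $e^{c_d\theta n}$.
By Markov's inequality and the Borel--Cantelli lemma, this sum is eventually at
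most $e^{(c_d+1)\theta n}$. The same bound holds for each of its terms.\fin

\noindent{\bf Proof of Theorem \ref{T3}.} We work on an event of probability one on
which the following hold: the conclusion of Theorem \ref{T2}(i); the conclusion of
Lemma \ref{Lsimplex} for all rational $\theta$; and the strong law of large numbers
for $(\log(1+|X_i|)-T)_+$ and $(\log^+f(X_i)-T)_+$, for all integers $T\geq0$. Let
$h=h_n\in[a_n,b_n]$ be an arbitrary sequence. It suffices to prove that
$\hH_{n,h}(X)\to H(X)$.

By Theorem \ref{T2}, $\mathbf 1_{\Omega_{4h}}\log\det\hq_{n,h}\to\log\det q$ in
measure. Since $Q_n$ pushes $\rho$ to $\mu_n$, the functions $\log(1+|Q_n|)$ are
uniformly integrable. By Lemma \ref{Lup}, the positive parts of
$\mathbf 1_{\Omega_{4h}}\log\det\hq_{n,h}$ converge in $L^1$. In particular
$H(X)<\infty$. If $H(X)=-\infty$, Fatou's lemma for the negative parts completes
the proof. We may thus assume that $\EE\log^+f(X)<\infty$, and it remains to show
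that
\begin{equation}\label{low}
\lim_{T\to\infty}\limsup_n\int_{\Omega_{4h}}(\log^-\det\hq_{n,h}-T)_+=0 .
\end{equation}

Let $s:=(2(d+1)/n)^{1/d}$, so that $s/h\to0$. Let $\mathcal G_n$ be the family of
half-open cubes of the grid $s\mathbb Z^d$ which are contained in $\Omega_{3h}$.
For $R\in\mathcal G_n$, let $\Lambda_R$ and $\lambda_R$ be the trace and the
smallest eigenvalue of $\nu_n(R)/|R|$. Let $e$ be a unit eigenvector for
$\lambda_R$, and let $m$ be the mean of $Q_n$ on $R$. Every positive semidefinite
matrix $A$ satisfies $|Ae|^2\leq\langle Ae,e\rangle\tr A$. By the Cauchy--Schwarz
inequality, the vector measure $\nu_ne$, which is the gradient of
$\langle Q_n,e\rangle$, has total variation at most
$|R|(\Lambda_R\lambda_R)^{1/2}$ on $R$. The Poincar\'e inequality gives
\[
\int_R|Q_n-m|\leq Cs|R|\Lambda_R,\qquad
\int_R|\langle Q_n-m,e\rangle|\leq Cs|R|(\Lambda_R\lambda_R)^{1/2}.
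\]
By Markov's inequality, $Q_n$ maps at least half of $R$ into the set
\[
\Pi_R:=\big\{x:\ |x-m|\leq4Cs\Lambda_R,\quad
|\langle x-m,e\rangle|\leq4Cs(\Lambda_R\lambda_R)^{1/2}\big\}.
\]
The union of any $k$ of the sets $\Pi_R$ thus has $\mu_n$-measure at least
$ks^d/2$, and contains at least $k(d+1)$ observations. By Hall's marriage theorem,
there are pairwise disjoint tuples $\tau_R$, $R\in\mathcal G_n$, with $X_i\in\Pi_R$
for all $i\in\tau_R$. For the tuple $\tau_R$ we have
\[
|\xi_l|\leq C\Lambda_R,\qquad
|\det(\xi_1,\ldots,\xi_d)|\leq C\Lambda_R^{d-1}(\Lambda_R\lambda_R)^{1/2}.
\]
It follows that $\lambda_R>0$ and
\[
\tfrac14\log(1/\lambda_R)\leq\log Z_n(\tau_R)+C\{1+\log(1+\Lambda_R)\}
+\sum_{i\in\tau_R}\log^+f(X_i).
\]

Let $\ell_n$ equal $\log^-\lambda_R$ on each $R\in\mathcal G_n$, and zero
elsewhere. Let $D$ be a union of cubes of $\mathcal G_n$ with $|D|\leq v$. We sum
the last inequality over the cubes of $D$ with $\lambda_R<1$, use (\ref{simplex}),
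and multiply by $s^d$. Note that $\Lambda_R\leq CF_{n,2\sqrt d\,s}$ on $R$ for
large $n$. We obtain
\[
\int_D\ell_n\leq C\Big\{v\big(1+\log(1/\theta)\big)+\theta
+\int_D\log(1+F_{n,2\sqrt d\,s})+\frac1n\sum_{i\in I}\log^+f(X_i)\Big\},
\]
where the set $I$ has at most $vn/2$ elements. Let $n\to\infty$ and then $v\to0$.
The last two terms vanish uniformly in $D$, by Lemma \ref{Lup} and the strong law
of large numbers. As $\theta$ is arbitrary,
\[
\lim_{v\to0}\limsup_n\sup_{|D|\leq v}\int_D\ell_n=0 .
\]
Splitting $\mathcal G_n$ into a bounded number of families of small volume shows
that $\limsup_n\int\ell_n<\infty$. The set $\{\ell_n>T\}$ is then a union of cubes
with volume at most $C/T$, and so
\begin{equation}\label{ell}
\lim_{T\to\infty}\limsup_n\int(\ell_n-T)_+=0 .
\end{equation}

Finally, let $u\in\Omega_{4h}$ and $B_u:=B(u-hz_0,c_0h)$. For large $n$, every grid
cube meeting $B_u$ belongs to $\mathcal G_n$ and lies in $B(u-hz_0,2c_0h)$. By
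(\ref{sand}), the smallest eigenvalue of $\hq_{n,h}(u)$ is at least
$c_0h^{-d}\int_{B_u}e^{-\ell_n}$. Jensen's inequality gives
\[
\log^-\det\hq_{n,h}(u)\leq C+\frac d{|B_u|}\int_{B_u}\ell_n .
\]
Averaging over translates of a ball does not increase the integral in (\ref{ell}),
by Jensen's inequality and Fubini's theorem. This proves (\ref{low}).\fin

\noindent{\bf Proof of Theorem \ref{T4}.} Under the null hypothesis, the
$n\times d$ matrix $\mathbf Y$ with rows $\widetilde X_i^\top$ satisfies
$\mathbf Y^\top\mathbf Y=nI$ and $\mathbf Y^\top\mathbf 1=0$. Its law is invariant
under the orthogonal maps of $\R^n$ which fix $\mathbf 1$, and these act
transitively on such matrices. So the law of $T_n$ is free of the parameters, and
we may take $\mu=N(0,I)$.

Almost surely, the affine maps $x\mapsto\Sigma_n^{-1/2}(x-\overline X_n)$ converge
to the identity. The images of $\mu$ under them converge to $\mu$ in total
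variation. Applying these maps to the couplings of Lemma \ref{Lsample}, and then
using maximal coupling, we see that the empirical measures $\widetilde\mu_n$ of the
$\widetilde X_i$ satisfy (M.2). Their second moments are bounded, so Lemma
\ref{Lup} applies. Since $f\leq1$, the terms involving $\log^+f$ vanish, and the
affine maps change each $Z_n(\tau)$ by a bounded factor. This adds at most $Ck$ to
the right side of (\ref{simplex}), and hence at most $Cv$ to the bound on
$\int_D\ell_n$. The proof of Theorem \ref{T3} therefore applies to the
$\widetilde X_i$ and gives $T_n\to0$. In particular, the critical values tend to
zero.

Now let $\mu$ be any other law. We work on the event that all observations lie in
the support of $\mu$ and that $\mu_n\to\mu$ weakly. Suppose that $T_n$ has a limit
in $[-\infty,0]$ along a subsequence. Then $\Sigma_n$ is eventually nonsingular, so
$\mu$ is not carried by a hyperplane. By weak convergence, the smallest eigenvalue
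of $\Sigma_n$ stays away from zero. Since $\widetilde\mu_n$ is tight,
$\Sigma_n^{-1/2}\overline X_n$ is bounded as well. Along a further subsequence,
$\widetilde\mu_n$ thus converges to the law $\widetilde\mu$ of $AX+b$, for some
matrix $A$ and vector $b$. We have $\int|x|^2d\widetilde\mu\leq d$. Moreover
$\widetilde\mu\neq N(0,I)$, for otherwise $A$ would be invertible and $X$ would be
normal.

Let $Q$, $q$ and $\nu$ now refer to $\widetilde\mu$, and let $\hq_n$ be computed
from $\widetilde\mu_n$ with bandwidth $h_n$. By Lemma \ref{Lstab}, we may assume
that $\hq_n\,du\to\nu$ vaguely on $\Omega$. Let $E\subset\Omega$ be compact, with
$q$ continuous on $E$ and $\nu^s(E)=0$. For $\varepsilon>0$, concavity gives
\[
\log\det\hq_n\leq\log\det(q+\varepsilon I)
+\tr\big((q+\varepsilon I)^{-1}\hq_n\big)-d .
\]
Using (\ref{port}) and then letting $\varepsilon\to0$, we obtain
\[
\limsup_n\int_E\log\det\hq_n\leq\int_E\log\det q .
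\]
We can make $|\Omega\setminus E|$ arbitrarily small, and Lemma \ref{Lup} controls
the positive part of the integrand outside $E$.

If $\det q=0$ on a set of positive measure, it follows that $T_n\to+\infty$.
Otherwise $Q$ is injective, with nonsingular derivative, on a set of full measure.
Then $\widetilde\mu$ has a density, by the area formula [Ambrosio, Gigli and
Savar\'e (2008), Lemma 5.5.3]. By (\ref{ent}), the upper limit of
$\hH_{n,h_n}(\widetilde X)$ is at most the entropy of $\widetilde\mu$. This entropy
is at most $\frac d2\log(2\pi e)$ minus the Kullback--Leibler divergence of
$\widetilde\mu$ from $N(0,I)$, and the divergence is positive. In both cases the
limit of $T_n$ along the subsequence is positive, which is a contradiction.\fin

\end{document}
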